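# Dimension-Free Stationarity in Smooth Policy Evaluation and Nonconvex Learning Costs ε⁻³ Samples, up to Logarithms, Even with Unlimited Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sum methods for nonlinear policy evaluation store $m$ transitions and replay them. We ask how close to stationary the *population* projected Bellman error can be made from these transitions, with no limit on computation. In the worst case over smooth approximators and convex parameter sets of arbitrary dimension, the optimal squared stationarity error is $m^{-2/3}$ up to logarithmic factors. The upper bound assumes independent transitions and a fixed ridge on the dual variable, and is attained in one pass. The lower bound holds for every estimator, with or without the ridge, and also for a single on-policy trajectory.

The same construction shows that finding an $\varepsilon$-stationary point of an unconstrained population risk with smooth, Lipschitz losses requires $\tilde\Omega(\varepsilon^{-3})$ samples, even when each sampled loss is revealed in full. This rate was previously known to be necessary for gradient queries. Our hard instances have dimension exponential in a power of $m$.

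## 1 Introduction

Temporal difference learning can diverge when the value function is nonlinear in its parameters. Maei et al. [1] addressed this by seeking a stationary point of the mean squared projected Bellman error (MSPBE). Wai, Hong, Yang, Wang and Tang [2] fixed a set of $m$ transitions, wrote the empirical MSPBE as a finite-sum saddle point problem, and gave a variance-reduced method with stationarity gap $O(m/K)$ after $K$ iterations.

That guarantee improves indefinitely with replay, but it concerns the stored transitions. The objective of interest is the MSPBE of the process that generated them. Once $K$ may be arbitrarily large, the remaining question is how much stationarity $m$ transitions can buy.

There are two natural answers. Estimating one gradient incurs squared error $m^{-1}$, and for convex risks this is also the cost of finding a stationary point, up to logarithms [3]. One-pass variance reduction achieves $m^{-2/3}$ [4], but it discards each sample after use, so one might expect replay to close the gap. We prove that it cannot.

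**Contributions.**

- We determine the worst-case, dimension-free sample complexity of stationarity for the ridge-regularized MSPBE with independent transitions, up to logarithms (Theorem 1).
- We prove an $\tilde\Omega(\varepsilon^{-3})$ sample lower bound for stochastic nonconvex optimization with complete access to the sampled losses (Theorem 2). It holds for quadratic losses on a known convex set, and for smooth Lipschitz losses without constraints.
- We build a landscape whose stationary points encode the solutions of $T$ successive mean estimation problems. Each solution makes $\Omega(T^2)$ samples useless for all later problems.

**Related Work.** The query complexity of finite-sum nonconvex–strongly-concave problems is now known up to logarithms under mean-squared smoothness [5, 6]. For population problems, recursive gradient estimators give $O(\varepsilon^{-3})$ bounds in minimization [4] and minimax optimization [7], and have been applied to nonlinear TD learning [8]. Our upper bound adapts this technique. The new result is the lower bound.

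Arjevani et al. [9] prove that $\Omega(\varepsilon^{-3})$ stochastic gradient *queries* are necessary, and [10] treats minimax problems. Sample reuse within an oracle model is studied in [11]. Query lower bounds of this kind hide directions from local exploration, following [12]. They do not constrain a learner that holds a transition and knows its own network, since that learner knows the sample loss everywhere. For such learners, the best earlier lower bound we know is the $\Omega(\varepsilon^{-2})$ of mean estimation; see [3].

Uniform convergence of gradients gives faster rates under dimensional or structural assumptions [13, 14]. In high dimension, empirical minimization [15] and multi-pass SGD [16] can overfit, but these results concern particular algorithms.

The fact that an accurate mean estimate exposes its samples comes from fingerprinting and tracing [17], and was used for convex learning in [18]. Removing exposed samples round by round is the idea behind lower bounds for adaptive data analysis [19, 20]. Those arguments use an interactive adversary with private state. Here the distribution is fixed in advance, the learner can inspect every branch of each sample, and stationarity alone must enforce the interaction.

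## 2 Policy Evaluation from a Fixed Sample

A fixed policy induces a Markov reward process with discount $\gamma\in(0,1)$. A transition is $\zeta=(s,r,s')$, with $s$ drawn from the stationary distribution. The state space and the approximator $V_\theta$, $\theta\in\Theta\subset\mathbb R^d$, are known. The transition law is unknown.

Put $\delta_\theta=r+\gamma V_\theta(s')-V_\theta(s)$. For $\mu\in[0,1]$, define
$$
\mathcal L(\theta,w;\zeta)=\delta_\theta\langle\nabla V_\theta(s),w\rangle-\tfrac12\langle\nabla V_\theta(s),w\rangle^2-\tfrac\mu2\|w\|^2,
$$
$$
J(\theta)=\max_w\mathbb E\,\mathcal L(\theta,w;\zeta)=\tfrac12\,b(\theta)^\top(G(\theta)+\mu I)^{\dagger}\,b(\theta),
$$
where $b=\mathbb E[\delta_\theta\nabla V_\theta(s)]$ and $G=\mathbb E[\nabla V_\theta(s)\nabla V_\theta(s)^\top]$. For $\mu=0$ this is the MSPBE of [1]. A ridge $\mu>0$ gives strong concavity in $w$ independently of the dimension.

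**Assumption 1.** The set $\Theta$ is compact and convex, and $|r|\le1$. For each $s$, the map $\theta\mapsto V_\theta(s)$ is $C^3$. Its value and its first three derivatives have operator norm at most one on $\Theta$.

We measure stationarity by
$$
\mathcal G(\theta)=\|\theta-\Pi_\Theta(\theta-\nabla J(\theta))\|^2 .
$$
Recall that $\beta^{-1}\|\theta-\Pi_\Theta(\theta-\beta g)\|$ is nonincreasing in $\beta$. A lower bound on $\mathcal G$ therefore applies to the gradient mapping with any step size $\beta\le1$.

## 3 Main Results

An *estimator* is any measurable, possibly randomized, function of the data. The constants $c,C>0$ are universal.

**Theorem 1.** Let $m\ge4$ and $\gamma\in(0,1)$.

(a) Let $\mu\in[0,1]$. There is a pair $(\Theta,V)$ satisfying Assumption 1, with $d\le\exp(m^C)$, that has the following property. For every estimator $\hat\theta\in\Theta$, there is a Markov reward process for which $J$ is smooth and
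$$
\mathbb P\Big(\mathcal G(\hat\theta)\ge\frac{c\,\gamma^4}{m^{2/3}\log^Cm}\Big)\ge0.9 .
$$
The data may be $m$ independent transitions or one stationary trajectory of length $m$.

(b) Let $\mu\in(0,1]$. Under Assumption 1, in any dimension, a one-pass estimator based on $m$ independent transitions satisfies $\mathbb E\,\mathcal G(\hat\theta)\le C_\mu m^{-2/3}$. The constant $C_\mu$ depends only on $\mu$.

Part (a) follows from a general statement. Below, the estimator receives the entire functions $f_1,\dots,f_m$, drawn independently from a distribution $\mathcal D$, and $F=\mathbb E_{\mathcal D}f$.

**Theorem 2.** Let $m\ge4$ and $\varepsilon_m=c\,m^{-1/3}\log^{-C}m$. There is a dimension $d\le\exp(m^C)$ in which the following hold.

(a) There is a compact convex subset $\mathcal X$ of the unit ball with this property. For every estimator $\hat x\in\mathcal X$, some finitely supported distribution on quadratics
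$$
f(x)=\langle g,x\rangle+\tfrac12\langle x,Qx\rangle,\qquad\|g\|\le1,\quad\|Q\|\le1,
$$
gives $\|\hat x-\Pi_{\mathcal X}(\hat x-\nabla F(\hat x))\|\ge\varepsilon_m$ with probability at least $0.9$.

(b) For every estimator $\hat x\in\mathbb R^d$, some finitely supported distribution gives $\|\nabla F(\hat x)\|\ge\varepsilon_m$ with probability at least $0.9$. Each loss is $1$-Lipschitz with a $1$-Lipschitz gradient, and $F(0)-\inf F\le1$.

Part (b) matches the upper bound of [4] up to logarithms. Exponential dimension is unavoidable in part (a). For quadratics, matrix concentration [21] bounds the squared gradient error uniformly by $O(\log(2d)/m)$, so the conclusion requires $\log d\ge m^{1/3-o(1)}$.

## 4 Construction and Key Lemmas

We state the construction as a maximization problem. A point $x$ of a convex set is **$\epsilon$-critical** for $R$ if $\nabla R(x)$ is within distance $\epsilon$ of the normal cone at $x$. Equivalently,
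$$
\langle\nabla R(x),x'-x\rangle\le\epsilon\|x'-x\|\quad\text{for all feasible }x'.
$$
The least such $\epsilon$ is the *residual*. On a product of convex sets, squared residuals add. We write $\mathbb B_+$ for the nonnegative part of a Euclidean unit ball. The *mass* of a vector on a set of coordinates is the sum of its squared entries there.

Fix
$$
T=\lceil3m^{1/3}\rceil,\qquad\tau=10^{-4}/m,\qquad M=8T^3/\tau^2 .
$$
Let $D$ be the least power of two exceeding $M+100T/\tau^2$. Put $N=D^4$ and $\ell=\log_2N=\Theta(\log m)$. We call a quantity **polylogarithmic** if it is at most $\ell^C$.

### 4.1 Rounding a direction to a string

Choose $\psi_1,\dots,\psi_N\in\{\pm1\}^D$ so that the coordinates of a uniformly chosen $\psi_k$ are four-wise independent uniform signs. For example, take one bit of the values of each polynomial of degree at most three over $\mathbb F_D$. For $y\in\mathbb R^N$, let $c(y)=N^{-1}\sum_ky_k\psi_k$.

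For a unit vector $u$, the numbers $\langle\psi_k,u\rangle$ have second moment one and fourth moment at most three. The Cauchy–Schwarz and Hölder inequalities give
$$
\|c(y)\|^2\le\frac1N\sum_ky_k^2,\qquad\frac1N\sum_k|\langle\psi_k,u\rangle|\ge\frac1{\sqrt3}.\tag{1}
$$

For each dyadic interval $I\subseteq[N]$, introduce a vector $z_I\in\mathbb B_+$ indexed by strings $\sigma\in\{\pm1\}^I$. Let $\mathcal K$ be the set of all $x=(y,(z_I)_I)$ with $y\in[-1,1]^N$. Give it the Euclidean norm
$$
\|x\|^2=\frac1N\sum_ky_k^2+\sum_I\frac{|I|}N\|z_I\|^2 ,
$$
so that $\|x\|^2\le\ell+2$ on $\mathcal K$.

Put $\kappa=10^5(\ell+1)$, and let $o_I$ be the basis vector of the all-plus string. For a singleton $I$, set $p_I=(1,1)$. For an interval with halves $I',I''$, set
$$
p_I=(z_{I'}+o_{I'}/\kappa)\otimes(z_{I''}+o_{I''}/\kappa).
$$
Define
$$
a_I(\sigma)=1+\frac1{|I|}\sum_{k\in I}\sigma_ky_k,\qquad Q_I=\sum_\sigma a_I(\sigma)z_I(\sigma)^2,
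$$
$$
\varphi(x)=\sum_I\frac{|I|}N\Big(\langle z_I,p_I\rangle+\frac\kappa2Q_I\Big).
$$
The first term proposes concatenations of shorter strings. The second favors strings that agree with $y$.

**Lemma 1.** The function $\varphi$ and its first two derivatives have polylogarithmic norms on $\mathcal K$. There are $B\ge1$ and $\epsilon_0\in(0,1)$, with $B$ and $1/\epsilon_0$ polylogarithmic, such that the following holds. Suppose $\|u\|=1$, $q\in[\frac12,1]$ and $\|v-qu\|\le10^{-4}$. If $x\in\mathcal K$ is $\epsilon_0$-critical for $\varphi(x)+B\langle v,c(y)\rangle$, then $z_{[N]}$ has mass at least $\frac12$ on
$$
\{\sigma:\langle u,c(\sigma)\rangle\ge\tfrac12\}.
$$

### 4.2 The population

A *label* is a pair $(\sigma,\rho)$ with $\sigma\in\{\pm1\}^N$ and $\rho\in\tau\mathbb Z\cap[\frac13,1]$. It proposes a direction $c(\sigma)$ and claims that its inner product with a hidden vector is $\rho$. A *history* $h$ is a sequence of $|h|\le T$ labels. It is *terminal* if $|h|=T$.

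Independently for each nonterminal $h$, draw a uniformly random orthonormal frame $(u_h,e_{1,h},\dots,e_{M,h})$ in $\mathbb R^D$. Member $i\in[M]$ of the population has the noisy copy
$$
v_{i,h}=u_h+Te_{i,h}.
$$
Define
$$
\chi_i(\emptyset)=1,\qquad\chi_i(h,\sigma,\rho)=\chi_i(h)\,\mathbf 1\{|\langle v_{i,h},c(\sigma)\rangle-\rho|\le2\tau\}.
$$
We say that $i$ is *alive* at $h$ if $\chi_i(h)=1$. For given $i,h,\sigma$, it is alive at $(h,\sigma,\rho)$ for at most five values of $\rho$.

The *record* of $i$ consists of all the values $\chi_i(h)$ and $\chi_i(h)v_{i,h}$. Each member tests claims against its own copy, so the test discloses nothing more about $u_h$.

Let $q(h)$ and $\bar v_h$ be the averages of $\chi_i(h)$ and $\chi_i(h)v_{i,h}$ over $i\in[M]$. Orthonormality gives
$$
\|\bar v_h-q(h)u_h\|\le T/\sqrt M\le10^{-4}.\tag{2}
$$
By Bessel's inequality and (1), for all $h$ and $\sigma$,
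$$
\frac1M\,\#\{i:T|\langle e_{i,h},c(\sigma)\rangle|>\tau\}\le\frac{T^2}{\tau^2M}=\frac1{8T}.\tag{3}
$$
The *winning* histories are
$$
\mathcal W=\{h:|h|=T,\ q(h)\ge\tfrac12\}.
$$

### 4.3 The objective

Let $\mathcal X_0$ consist of all $X=(\alpha,(x_h)_h)$ such that $\alpha\in\mathbb B_+$ is indexed by histories and $x_h\in\alpha_h\mathcal K$ for each nonterminal $h$. This set is compact and convex, with radius at most $\sqrt{\ell+3}$. Write $y_h$ and $z_h$ for the blocks $y$ and $z_{[N]}$ of $x_h$. Put
$$
P(X)=\sum_{|h|<T}\alpha_h^2\,\varphi(x_h/\alpha_h),
$$
where a term is zero if $\alpha_h=0$.

With $\hat x=x_h/\alpha_h$, the Hessian blocks of one term are
$$
\nabla^2\varphi,\qquad\nabla\varphi-\nabla^2\varphi\,\hat x,\qquad2\varphi-2\langle\nabla\varphi,\hat x\rangle+\langle\hat x,\nabla^2\varphi\,\hat x\rangle,
$$
all evaluated at $\hat x$. The gradient of the term tends to zero as $\alpha_h\to0$, and different terms involve disjoint variables. Hence $\nabla P$ has a polylogarithmic Lipschitz constant $\Lambda$ on $\mathcal X_0$, and $\Psi(X)=P(X)-\Lambda\|X\|^2$ is concave.

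Our feasible set is
$$
\mathcal X_1=\{(X,t):X\in\mathcal X_0,\ \min\Psi-1\le t\le\Psi(X)\}.
$$
It is compact and convex, contains the origin, and has polylogarithmic radius. It does not depend on the frames.

Set $W_0=\max_{\mathcal K}|\varphi|+2B$, $A=8W_0+60$ and $\eta=\epsilon_0/40$. For each member $i$, define
$$
r_i(h)=|h|+1-4T(1-\chi_i(h)),
$$
$$
S_i(X)=\alpha_\emptyset+B\sum_{|h|<T}\chi_i(h)\,\alpha_h\langle v_{i,h},c(y_h)\rangle+\eta\sum_{|h|<T}\sum_{\sigma,\rho}\chi_i(h,\sigma,\rho)\,z_h(\sigma)\,\alpha_{(h,\sigma,\rho)},
$$
$$
R_i(X,t)=t+\Lambda\|X\|^2+S_i(X)+A\sum_hr_i(h)\alpha_h^2 .\tag{4}
$$
Let $r,S,R$ denote the averages over $i\in[M]$.

Each $R_i$ is a quadratic that vanishes at the origin and is determined by the record of $i$. Its Hessian and linear part have norm at most $T$ times a polylogarithmic factor. This uses $\|v_{i,h}\|\le T+1$ and the fact that the last bilinear form in $S_i$ has norm at most $\sqrt5\,\eta$. The Hessian of $S$ has polylogarithmic norm, since $\|\bar v_h\|\le2$.

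The unconstrained result needs a slight generalization of $R$. Call $\nu:[-4T,2T]\to\mathbb R$ *admissible* if $\nu(0)=0$ and $\nu'\ge\frac12$. Let $R^\nu$ be $R$ with $r(h)$ replaced by $\nu(r(h))$. The identity map is admissible.

**Lemma 2.** There is $\epsilon_*\in(0,1)$, with $1/\epsilon_*$ polylogarithmic, such that the following holds for all frames and all admissible $\nu$. If $(X,t)\in\mathcal X_1$ is $\epsilon_*$-critical for $R^\nu$, then $\alpha$ has mass at least $0.97$ on $\mathcal W$.

**Lemma 3.** Draw $m$ independent uniform members of $[M]$. Let $\hat\alpha\in\mathbb B_+$ be any estimator based on their indices and records. With probability at least $24/25$ over the frames, the sample and the estimator's randomness, $\hat\alpha$ has mass less than $\frac14$ on $\mathcal W$.

Lemma 2 says that every stationary point reaches depth $T$ with half of the population alive. Lemma 3 says that $m$ samples cannot locate such histories. Normalizing the losses divides gradients by about $T$, which gives the accuracy $m^{-1/3}$.

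## 5 Conclusions

Unlimited replay does not improve the worst-case dimension-free exponent of one-pass variance reduction. Any improvement must use further structure.

Our instances are far from practical networks. They have exponential dimension, the set $\Theta$ is complicated, and the approximator in Theorem 1(a) does not contain the true value function. We leave open the rate in polynomial dimension, the rate for realizable models, and the unconstrained rate for losses with Lipschitz Hessians.

## A Proof of Lemma 1

### A.1 Auxiliary Lemma

Write $\circ$ for the entrywise product.

**Lemma 4.** Let $z\in\mathbb B_+$, $p\ge0$, and let $d$ be any vector. Suppose $p+d\circ z$ is within distance $\epsilon$ of the normal cone of $\mathbb B_+$ at $z$. Then there is $\lambda\ge0$ with $\lambda(1-\|z\|)=0$ such that
$$
\|(\lambda-d)\circ z\|\le\|p\|+\epsilon,\qquad\sum_{j:\,d_j\ge\lambda}p_j^2\le\epsilon^2,\qquad\lambda\le\langle z,d\circ z\rangle+\|p\|+\epsilon .
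$$

*Proof.* Write $p+d\circ z=\lambda z-n+e$, where $\lambda\ge0$, $\lambda(1-\|z\|)=0$, $n\ge0$, $n\circ z=0$ and $\|e\|\le\epsilon$. On the support of $z$, we have $(\lambda-d_j)z_j=p_j-e_j$, which gives the first inequality. If $d_j\ge\lambda$, then $0\le p_j\le e_j$, which gives the second. The third follows from the first and $\lambda=\lambda\|z\|^2$. ∎

### A.2 Proof of the Lemma

**Derivative bounds.** Measure the restriction of $y$ to $I$ by its root mean square. The function $\langle z_I,p_I\rangle+\kappa Q_I/2$ is then a sum of a bounded number of multilinear forms, each of degree at most three and norm $O(\kappa)$. Their arguments are $z_I,z_{I'},z_{I''}$ and $y|_I$, which have norm at most one.

For a direction $\dot x$, the squared norms of the corresponding blocks, summed with weights $|I|/N$, total at most $(\ell+3)\|\dot x\|^2$. The weights sum to $\ell+1$. The polylogarithmic bounds follow, using Cauchy–Schwarz for the first derivative.

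Choose
$$
B=10^5\Big(1+\max_{\mathcal K}\|\nabla\varphi\|\Big),\qquad\epsilon_0=\frac{10^{-4}}{\kappa^2\sqrt{\ell+1}} .
$$

**The block $y$.** Let $\xi_k=\langle\psi_k,u\rangle$ and $y_k^*=\operatorname{sign}\xi_k$. Testing criticality in the direction $y^*-y$, which has norm at most two, gives
$$
\langle v,c(y^*)-c(y)\rangle\le2\cdot10^{-5}.
$$
Since $q\ge\frac12$ and $\|v-qu\|\le10^{-4}$, it follows that
$$
\frac1N\sum_k(|\xi_k|-\xi_ky_k)=\langle u,c(y^*)-c(y)\rangle\le10^{-3}.\tag{5}
$$

**The blocks $z_I$.** In the weighted inner product, the gradient in $z_I$ is
$$
p_I+p_I^{\uparrow}+\kappa\,a_I\circ z_I .
$$
Here $p_I^\uparrow$ comes from the parent interval and is zero at the root. It equals twice the contraction of the parent's vector with the sibling's vector $z+o/\kappa$. Thus $p_I^\uparrow\ge0$ and $\|p_I+p_I^\uparrow\|\le8$.

Let $\epsilon_I$ be the residual of this block in the unweighted norm, so that $\sum_I\frac{|I|}N\epsilon_I^2\le\epsilon_0^2$. Lemma 4 provides
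$$
\lambda_I\le\kappa Q_I+8+\epsilon_I
$$
such that $p_I$ has mass at most $\epsilon_I^2$ on $\{\kappa a_I\ge\lambda_I\}$.

Suppose $I$ has halves $I',I''$, and draw $\sigma$ with probability proportional to $p_I(\sigma)^2$. Since $\|p_I\|\ge\kappa^{-2}$, the event $\kappa a_I(\sigma)\ge\lambda_I$ has probability at most $\min\{1,\kappa^4\epsilon_I^2\}\le\kappa^2\epsilon_I$. As $0\le a_I\le2$,
$$
\mathbb E\,a_I(\sigma)\le Q_I+8/\kappa+3\kappa^2\epsilon_I .
$$
On the other hand, $\sigma$ has a product law and $a_I=(a_{I'}+a_{I''})/2$. By nonnegativity,
$$
\mathbb E\,a_{I'}\ge Q_{I'}/(1+1/\kappa)^2\ge Q_{I'}-4/\kappa,
$$
and likewise for $I''$. Therefore
$$
Q_I\ge\tfrac12(Q_{I'}+Q_{I''})-12/\kappa-3\kappa^2\epsilon_I .\tag{6}
$$

For $I=\{k\}$ we have
$$
Q_I\ge1+|y_k|-12/\kappa-3\kappa^2\epsilon_I .\tag{7}
$$
This is trivial if $\epsilon_I\ge1$. Otherwise, both entries of $p_I$ equal one, so $\{\kappa a_I\ge\lambda_I\}$ is empty and $\kappa(1+|y_k|)<\lambda_I$.

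Put $Y=N^{-1}\sum_k|y_k|$. Summing (6) and (7) with weights $|I|/N$ gives
$$
Q_{[N]}\ge1+Y-\frac{12(\ell+1)}\kappa-3\kappa^2\sqrt{\ell+1}\,\epsilon_0\ge1+Y-\tfrac12\cdot10^{-3}.
$$
Since $a_{[N]}\le1+Y$ and $\|z_{[N]}\|\le1$, the vector $z_{[N]}$ has mass at least $\frac12$ on strings satisfying
$$
\frac1N\sum_k(|y_k|-\sigma_ky_k)\le10^{-3}.\tag{8}
$$

**Correlation with $u$.** Fix such a string, and consider an index with $\sigma_k\xi_k<0$. There are two cases.

- If $y_ky_k^*\le\frac12$, then $|\xi_k|\le2(|\xi_k|-\xi_ky_k)$.
- Otherwise $|y_k|-\sigma_ky_k>1$. By (8), this occurs for at most a $10^{-3}$ fraction of the indices.

Use (5) for the first case and Cauchy–Schwarz for the second. With (1), we obtain
$$
\langle u,c(\sigma)\rangle\ge\frac1{\sqrt3}-4\cdot10^{-3}-2\sqrt{10^{-3}}>\frac12 .\qquad∎
$$

## B Proof of Lemma 2

**Eliminating $t$.** Since $\partial_tR^\nu=1>\epsilon_*$, we have $t=\Psi(X)$. For $X'\in\mathcal X_0$ and $\beta\in(0,1]$, let $X_\beta=X+\beta(X'-X)$. Test criticality against $(X_\beta,\Psi(X_\beta))$, divide by $\beta$, and let $\beta\downarrow0$. This shows that $X$ is $\epsilon_1$-critical on $\mathcal X_0$ for
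$$
P(X)+S(X)+A\sum_h\nu(r(h))\alpha_h^2,\tag{9}
$$
where $\epsilon_1=(1+\operatorname{Lip}\Psi)\epsilon_*$. Choose $\epsilon_*$ so that
$$
\epsilon_2:=\sqrt{\ell+3}\,\epsilon_1\le\eta/50 .
$$
Write $x_h=\alpha_h\hat x_h$ with $\hat x_h\in\mathcal K$, taking $\hat x_h=0$ if $\alpha_h=0$.

**Varying $\alpha$.** The linear map $\alpha'\mapsto(\alpha',(\alpha_h'\hat x_h)_h)$ sends $\mathbb B_+$ into $\mathcal X_0$ and has norm at most $\sqrt{\ell+3}$. Thus $\alpha$ is $\epsilon_2$-critical for the composition of (9) with this map.

The gradient of the composition at $\alpha$ is $p+d\circ\alpha$, where
$$
d(h)=2A\,\nu(r(h))+2W(h),\qquad W(h)=\varphi(\hat x_h)+B\langle\bar v_h,c(\hat y_h)\rangle .
$$
We set $W(h)=0$ for terminal $h$, so $|W|\le W_0$ everywhere. The vector $p$ comes from the first and last terms of $S$. It is nonnegative and satisfies
$$
\|p\|\le1+2\sqrt5\,\eta\le2,\qquad p(\emptyset)\ge1,\qquad p(h,\sigma,\rho)\ge\eta\,q(h,\sigma,\rho)\,\hat z_h(\sigma)\,\alpha_h .\tag{10}
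$$

Apply Lemma 4. Since $p(\emptyset)>\epsilon_2$ and $r(\emptyset)=1$, we get
$$
\lambda>d(\emptyset)\ge A-2W_0>0 .
$$
Hence $\|\alpha\|=1$. Moreover $\|(\lambda-d)\circ\alpha\|\le3$, so $\alpha$ has mass at least $0.99$ on
$$
\mathcal H=\{h:|d(h)-\lambda|\le30\}.
$$
For $h\in\mathcal H$, we have $2A\nu(r(h))>A-4W_0-30>0$, so $r(h)>0$. This means $4T(1-q(h))<T+1$, and therefore $q(h)>\frac12$. It remains to bound the mass on the nonterminal members of $\mathcal H$.

**Varying the blocks $x_h$.** Fix $\alpha$. When $\alpha_h>0$, the gradient of (9) in $x_h$ is $\alpha_h$ times the gradient of $\varphi+B\langle\bar v_h,c(\cdot)\rangle$ at $\hat x_h$, plus a contribution from the last term of $S$. Over all $h$, these contributions have total norm at most $\sqrt5\,\eta$.

The normal cone of $\alpha_h\mathcal K$ at $x_h$ equals that of $\mathcal K$ at $\hat x_h$. Let $\mathrm{res}_h$ be the residual of $\hat x_h$ for $\varphi+B\langle\bar v_h,c(\cdot)\rangle$. Then
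$$
\Big(\sum_{|h|<T}\alpha_h^2\,\mathrm{res}_h^2\Big)^{1/2}\le\epsilon_1+\sqrt5\,\eta\le\epsilon_0/10 .
$$
So histories with $\mathrm{res}_h>\epsilon_0$ carry mass at most $0.01$.

**Extending a history.** Let $\mathcal H'$ be the set of nonterminal $h\in\mathcal H$ with $\mathrm{res}_h\le\epsilon_0$, and fix $h\in\mathcal H'$. By (2) and Lemma 1, $\hat z_h$ has mass at least $\frac12$ on strings with $\langle u_h,c(\sigma)\rangle\ge\frac12$.

For each such $\sigma$, let $\rho$ be $\langle u_h,c(\sigma)\rangle$ rounded down to $\tau\mathbb Z$. Then $(\sigma,\rho)$ is a label. Put $h'=(h,\sigma,\rho)$. Any member that is alive at $h$ and lies outside the exceptional set in (3) is alive at $h'$. Consequently
$$
q(h')\ge q(h)-\frac1{8T}\ge\frac13,\qquad r(h')\ge r(h)+\frac12 .
$$
By admissibility,
$$
d(h')\ge d(h)+A/2-4W_0=d(h)+30\ge\lambda .
$$
Distinct pairs $(h,\sigma)$ give distinct children $h'$. Lemma 4 and (10) therefore imply
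$$
\frac{\eta^2}{18}\sum_{h\in\mathcal H'}\alpha_h^2\le\sum_{h':\,d(h')\ge\lambda}p(h')^2\le\epsilon_2^2 .
$$
So $\mathcal H'$ carries mass at most $18/2500<0.01$. The terminal members of $\mathcal H$ thus carry mass at least $0.97$, and they belong to $\mathcal W$. ∎

## C Proof of Lemma 3

For nonterminal $h$, let $\mathcal I(h)$ be the set of distinct sampled members that are alive at $h$. Put $k=|\mathcal I(h)|\le m$ and
$$
u_h^\perp=u_h-\frac1{k+T^2}\sum_{i\in\mathcal I(h)}v_{i,h}.
$$
Since $\langle u_h,v_{i,h}\rangle=1$ and $\langle v_{i,h},v_{j,h}\rangle=1+T^2\mathbf 1\{i=j\}$, this is the projection of $u_h$ onto the orthogonal complement of the observed copies. Call a step from $h$ with label $(\sigma,\rho)$ *lucky* if $|\langle u_h^\perp,c(\sigma)\rangle|>\tau$.

**Every winning history contains a lucky step.** Consider a step from $h$ to $h'=(h,\sigma,\rho)$ along a winning history, and suppose it is not lucky. Write $c=c(\sigma)$.

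We have $q(h')\ge\frac12$, so by (3) some member alive at $h'$ satisfies $T|\langle e_{i,h},c\rangle|\le\tau$. It follows that
$$
|\langle u_h,c\rangle-\rho|\le3\tau .
$$
Hence every member alive at $h'$ satisfies $T|\langle e_{i,h},c\rangle|\le5\tau$.

The definition of $u_h^\perp$ gives
$$
T\sum_{i\in\mathcal I(h)}\langle e_{i,h},c\rangle=T^2\langle u_h,c\rangle-(k+T^2)\langle u_h^\perp,c\rangle\ge T^2\big(\tfrac13-4\tau\big)-m\tau .
$$
Members of $\mathcal I(h')$ contribute at most $5m\tau$ to the left side. By orthonormality, the others contribute at most $T\sqrt{|\mathcal I(h)\setminus\mathcal I(h')|}$. Our choice of $\tau$ now gives
$$
|\mathcal I(h)\setminus\mathcal I(h')|\ge T^2/16 .
$$
The sets $\mathcal I$ decrease along a history. If none of its $T$ steps were lucky, we would have $m\ge T^3/16\ge27m/16$, a contradiction.

**Lucky steps cannot be predicted.** Fix a nonterminal $h$. Condition on the sampled indices, the estimator's randomness, and all frames other than the one at $h$. This fixes $\mathcal I(h)$. Condition further on $(v_{i,h})_{i\in\mathcal I(h)}$.

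All sampled records are now determined, because a member that is not alive at $h$ is not alive at any descendant of $h$. Hence $\hat\alpha$ is determined.

The conditional law of $u_h^\perp$ is invariant under rotations of the orthogonal complement of the observed copies, and $\|u_h^\perp\|\le1$. By Chebyshev's inequality, any fixed step from $h$ is lucky with conditional probability at most
$$
\frac1{(D-m)\tau^2}\le\frac1{100T}.
$$
Apply this to each of the $T$ steps of a terminal history $g$. We obtain
$$
\mathbb E\big[\hat\alpha_g^2\,\mathbf 1\{g\in\mathcal W\}\big]\le\mathbb E[\hat\alpha_g^2]/100 .
$$
Summing over $g$ bounds the expected mass on $\mathcal W$ by $1/100$. Markov's inequality completes the proof. ∎

## D Proof of Theorem 2

The dimension of $\mathcal X_1$ is $\exp(O(TN))\le\exp(m^C)$. In both parts, $\mathcal D$ is uniform over $M$ losses, each determined by the corresponding record. We bound the success probability on average over the frames. Some fixed choice of frames then satisfies the same bound.

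**Part (a).** Choose polylogarithmic $\Lambda_1,\Lambda_2\ge1$ such that $\mathcal X_1$ has radius at most $\Lambda_1$, and the Hessian and linear part of every $R_i$ have norm at most $\Lambda_2T$. Put
$$
\mathcal X=\mathcal X_1/\Lambda_1,\qquad f_i(x)=-\frac{R_i(\Lambda_1x)}{\Lambda_1^2\Lambda_2T}.
$$
These are quadratics of the required form.

Let $x^+=\Pi_{\mathcal X}(\hat x-\nabla F(\hat x))$, and suppose
$$
\|\hat x-x^+\|\le\varepsilon:=\frac{\epsilon_*}{4\Lambda_1\Lambda_2T}.
$$
The vector $\hat x-x^+-\nabla F(\hat x)$ is normal to $\mathcal X$ at $x^+$, and $\nabla F$ is $1$-Lipschitz. So $x^+$ is $2\varepsilon$-critical for $-F$, and $\Lambda_1x^+$ is $\epsilon_*$-critical for $R$.

By Lemma 2, the $\alpha$-block of $\Lambda_1x^+$ has mass at least $0.97$ on $\mathcal W$. The point $\Lambda_1\hat x$ lies within distance $\frac14$ of $\Lambda_1x^+$, so its $\alpha$-block has mass at least $(\sqrt{0.97}-\frac14)^2>\frac14$ there. By Lemma 3, this has probability at most $1/25$.

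**Part (b).** We write $x$ for a point in the ambient space of $\mathcal X_1$. Multiply $R_i$ by a smooth radial cutoff that equals one for $\|x\|\le\Lambda_1+2$ and zero for $\|x\|\ge\Lambda_1+3$. The resulting function $\tilde R_i$ has value, gradient and Hessian bounded by $\Lambda_3T$, with $\Lambda_3$ polylogarithmic.

Let $\bar x=\Pi_{\mathcal X_1}(x)$. Let $H$ be the Moreau envelope, with parameter one, of the distance to $\mathcal X_1$. It is nonnegative, vanishes on $\mathcal X_1$, and has the $1$-Lipschitz gradient
$$
\nabla H(x)=\frac{x-\bar x}{\max\{1,\|x-\bar x\|\}} .
$$
Define
$$
f_i=KH-\tilde R_i,\qquad K=\Lambda_4T,
$$
where the polylogarithmic factor $\Lambda_4>\Lambda_3+1$ is chosen below.

Suppose $\|\nabla F(x)\|\le\epsilon_*/2$. Then $\|x-\bar x\|\le(\Lambda_3+1)/\Lambda_4<1$, so the cutoff is inactive near $x$. The vector $n=K(x-\bar x)$ is normal to $\mathcal X_1$ at $\bar x$ and satisfies
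$$
n=\nabla R(x)+\nabla F(x).
$$

Write $\nabla R(x)=\Gamma x+\nabla U(x)$, where $U(X,t)=t+\Lambda\|X\|^2+S(X)$. The operator $\Gamma$ is diagonal, with entry $2Ar(h)$ at $\alpha_h$ and zero elsewhere. Thus $\|\Gamma/K\|\le8A/\Lambda_4$. The gradient and Hessian of $U$ have polylogarithmic norms within distance one of $\mathcal X_1$, with bounds independent of $\Lambda_4$.

Substituting $x=\bar x+n/K$ in the term $\Gamma x$ gives
$$
n=(I-\Gamma/K)^{-1}\big[\Gamma\bar x+\nabla U(x)+\nabla F(x)\big].
$$
For a sufficiently large polylogarithmic $\Lambda_4$, it follows that
$$
\big\|n-(I-\Gamma/K)^{-1}\Gamma\bar x-\nabla U(\bar x)\big\|\le\epsilon_*,
$$
and that $\nu(r)=r/(1-2Ar/K)$ is admissible. The displayed inequality says that $\bar x$ is $\epsilon_*$-critical for $R^\nu$.

By Lemmas 2 and 3, applied to the estimator $\Pi_{\mathcal X_1}(\hat x)$, the event $\|\nabla F(\hat x)\|\le\epsilon_*/2$ has probability at most $1/25$. Finally, divide all losses by $2K$. They become $1$-Lipschitz with $1$-Lipschitz gradients, the initial gap is at most one, and the threshold becomes $\epsilon_*/(4K)\ge\varepsilon_m$. ∎

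## E Proof of Theorem 1

### E.1 Lower Bound

Take $\mathcal X$ from Theorem 2(a), and let $\theta=(x,\omega)\in\Theta=\mathcal X\times[-1,1]$. The state space contains:

- a rest state $o$;
- four states $j\in\{0,1,2,3\}$;
- a state $(f,j,\varsigma)$ for each quadratic $f$ in the class of Theorem 2(a), each $j$, and each $\varsigma\in\{\pm1\}$.

All rewards are zero. From $o$, the chain stays with probability $\frac12$ and otherwise moves to a uniform $j$. From $j$, it moves to $(f,j,\varsigma)$, with $f\sim\mathcal D$ and an independent uniform sign. From there it returns to $o$. The three groups of states have stationary probabilities $\frac12,\frac14,\frac14$.

Put $\omega_j=\omega+j\pi/2$, and define
$$
V_\theta(o)=0,\qquad V_\theta(j)=a\sin\omega_j,\qquad V_\theta(f,j,\varsigma)=a\cos\!\Big(\omega_j+\varsigma\arccos\big(\tfrac12+\tfrac18f(x)\big)\Big).
$$
The argument of $\arccos$ lies in $[\frac14,\frac34]$. Assumption 1 therefore holds for a small universal constant $a\in(0,1]$. Neither $V$ nor $\Theta$ depends on $\mathcal D$.

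Write $\tilde F=\frac12+\frac18F$. We compute $b$ and $G$.

The rest state contributes nothing to either. At state $j$, we have $\nabla V_\theta=(0,a\cos\omega_j)$ and
$$
\mathbb E[\delta_\theta\mid j]=\gamma a\tilde F(x)\cos\omega_j-a\sin\omega_j .
$$
At $(f,j,\varsigma)$, we have $\delta_\theta=-V_\theta$. The average of $V_\theta^2$ over $j$ is the constant $a^2/2$, so these states contribute nothing to $b$. Averaging over $j$ and then over $\varsigma$ cancels the mixed block of $G$. Hence
$$
b=\big(0,\ \gamma a^2\tilde F/8\big),\qquad G_{x\omega}=0,\qquad G_{\omega\omega}=a^2/4 .
$$
For every $\mu\in[0,1]$, this gives
$$
J(\theta)=\frac{\gamma^2a^4\,\tilde F(x)^2}{32(a^2+4\mu)} .
$$

Thus $\nabla J(\theta)=(\beta(x)\nabla F(x),0)$ with $c\gamma^2\le\beta(x)\le1$. By monotonicity of the gradient mapping,
$$
\mathcal G(\theta)^{1/2}\ge c\gamma^2\,\|x-\Pi_{\mathcal X}(x-\nabla F(x))\| .
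$$
Either type of data can be simulated from at most $m$ independent draws from $\mathcal D$. Theorem 2(a) completes the proof. ∎

### E.2 Upper Bound

We use the recursive estimator of [4]. In this subsection, $C$ depends only on $\mu$. Define
$$
Z(\theta;\zeta)=\big(\delta_\theta\nabla V_\theta(s),\ \nabla V_\theta(s)\nabla V_\theta(s)^\top\big),
$$
using the Frobenius norm for the matrix. By Assumption 1, $Z$ is bounded and Lipschitz in $\theta$, with constants independent of $d$.

Let $\mathsf w(b,G)=(G_++\mu I)^{-1}\bar b$, where $G_+$ is the projection of $G$ onto the positive semidefinite cone and $\bar b$ is the projection of $b$ onto the ball of radius three. This map is $C$-Lipschitz and has norm at most $3/\mu$. At $\mathbb EZ(\theta;\zeta)$, it returns the dual maximizer $w^*(\theta)$.

For $\|w\|\le3/\mu$, the vector $\nabla_\theta\mathcal L(\theta,w;\zeta)$ is bounded by $C$ and is $C$-Lipschitz in $(\theta,w)$. Hence $\nabla J(\theta)=\mathbb E\nabla_\theta\mathcal L(\theta,w^*(\theta);\zeta)$ is $C$-Lipschitz. Also $0\le J\le C$.

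Put $n=\lfloor(m/4)^{1/3}\rfloor$. Starting from any $\theta_0\in\Theta$, run $n$ epochs of $n$ iterations. Iteration $k$ has three steps.

1. At the start of an epoch, let $\hat Z_k$ be the average of $Z(\theta_k;\zeta)$ over $n^2$ fresh transitions. Otherwise, add to $\hat Z_{k-1}$ the average of $Z(\theta_k;\zeta)-Z(\theta_{k-1};\zeta)$ over $n$ fresh transitions. Set $w_k=\mathsf w(\hat Z_k)$.
2. With a separate fresh batch, form $g_k$ by the same rule applied to $\nabla_\theta\mathcal L(\theta_k,w_k;\zeta)$.
3. Set $\theta_{k+1}=\Pi_\Theta(\theta_k-\beta g_k)$.

This uses at most $4n^3\le m$ transitions, each in one batch only. Output a uniformly chosen iterate among $\theta_1,\dots,\theta_{n^2}$.

Let $\Delta_k=\theta_{k+1}-\theta_k$ and $e_k=g_k-\nabla J(\theta_k)$. Within an epoch, $\|w_k-w_{k-1}\|\le C\|\Delta_{k-1}\|$. The two errors
$$
\hat Z_k-\mathbb E_\zeta Z(\theta_k;\zeta),\qquad g_k-\mathbb E_\zeta\nabla_\theta\mathcal L(\theta_k,w_k;\zeta)
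$$
are martingales within each epoch. Their initial variances are at most $C/n^2$, and their increments have conditional variances at most $C\|\Delta_{k-1}\|^2/n$. Since $\|e_k\|$ is at most $C$ times the sum of their norms,
$$
\sum_{k<n^2}\mathbb E\|e_k\|^2\le C+C\sum_{k<n^2}\mathbb E\|\Delta_k\|^2 .\tag{11}
$$

Smoothness and the projection inequality give
$$
J(\theta_{k+1})\le J(\theta_k)-(1/\beta-C)\|\Delta_k\|^2+\|e_k\|^2 .
$$
Sum this over $k$, use (11), and choose $\beta$ sufficiently small in terms of $\mu$. Then both sums in (11) are at most $C$.

The vector $-g_k-\Delta_k/\beta$ is normal to $\Theta$ at $\theta_{k+1}$, so
$$
\mathcal G(\theta_{k+1})^{1/2}\le\|\nabla J(\theta_{k+1})-g_k-\Delta_k/\beta\|\le C\|\Delta_k\|+\|e_k\| .
$$
Averaging over $k$ gives $\mathbb E\,\mathcal G(\hat\theta)\le C/n^2\le C_\mu m^{-2/3}$. ∎
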